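# Beyond Linear Hierarchies: Sharp Conditions for Posterior Collapse in Deep Nonlinear Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The upper layers of a hierarchical variational autoencoder (VAE) often carry no information about the data. Exact global conditions for this collapse are known for linear networks. We derive them for Markovian hierarchical VAEs with unrestricted nonlinear encoders and decoders, in the high-dimensional limit. The depth, widths and KL weights are arbitrary. Each encoder variance is either fixed and isotropic, or learnable. The data may be any stationary ergodic source with a finite fourth moment.

The optimal loss is the value of a convex program with one variable per layer. Our main theorem gives the exact minimum and maximum, over asymptotically optimal models, of the information that each layer has about the data. A layer with fixed variance can lose at most an explicit amount of information, a layer with learnable variance can lose all of it, and these losses can occur together. Fixing the variances of a homogeneous hierarchy therefore protects its second layer, but only boundedly many layers in all. Above them, an optimal model can be active at every layer and yet asymptotically independent of the data, and no term of the ELBO reveals this. A loss formula and the failure of protection extend to all bounded data distributions.

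## 1 Introduction

Hierarchical VAEs stack stochastic layers in the hope that higher layers will learn more abstract features. In practice those layers often hold little or no information about the input (Sønderby et al., 2016; Zhao et al., 2017; Kuzina & Tomczak, 2023). This is the hierarchical form of *posterior collapse*.

Dang et al. (2024) found the global minima of the linear conditional VAE and of the linear Markovian hierarchical VAE (MHVAE) with two latents. They identified a learnable encoder variance as a cause of collapse, and showed that the two KL weights act in opposite directions. Their experiments suggest that nonlinear networks behave similarly. They left open the case in which both variances are learnable, and made a conjecture about deeper models.

Behind their work is a general question: in a deep nonlinear hierarchy, when does the objective force a layer to forget the data, and when does it force the layer to remember? We answer it exactly in high dimension. There is also a third regime, in which the objective forces neither.

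**Contribution:**

1. We compute the optimal loss and the information between adjacent layers for nonlinear MHVAEs of any depth, conditional or not (Section 3).
2. We find the sharp lower and upper envelopes of the information that each layer of an optimal model has about the data. This is our main result (Section 4.1).
3. We solve the case in which all variances are learnable, and find the nonlinear collapse threshold of the two-latent model of Dang et al. (Section 4.2).
4. We give closed-form rates for fixed variances, and prove that they protect only boundedly many layers of a homogeneous hierarchy (Section 4.3). This failure occurs for every bounded data distribution (Section 4.4).

**Notation:** Logarithms are natural, $t_+=\max(t,0)$ and $\log_+t=(\log t)_+$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. Limits are taken as the scale $n$ tends to infinity, with the depth and hyperparameters fixed.

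## 2 Background on Nonlinear Hierarchical VAEs

**Markovian hierarchical VAE:** Let $Z_0=X$ be the data and let $Z_l\in\mathbb R^{d_l}$, $1\le l\le L$, be the latents. The widths are $d_l=\alpha_ln$ with $\alpha_l>0$ rational, and $n$ runs over values that make them integers. The encoders and decoders are

$$q(z_l|z_{l-1})=\mathcal N\big(\mu_l(z_{l-1}),\Sigma_l(z_{l-1})\big),\qquad p(z_l|z_{l+1})=\mathcal N\big(g_l(z_{l+1}),\eta_l^2\mathbf I\big).$$

Here $Z_{L+1}$ is constant, $g_L=0$, and $\eta_0,\dots,\eta_L>0$ are fixed. The other $g_l$ and all $\mu_l$ are arbitrary measurable maps.

Layer $l$ is *unlearnable* if $\Sigma_l=\sigma_l^2\mathbf I$ is prescribed. It is *learnable* if $\Sigma_l$ is a free positive definite matrix function. Our results are unchanged if learnable variances must be diagonal.

For weights $\beta_l>0$, the normalized loss is

$$\mathcal L=\frac1n\Big[\frac{\mathbb E\|X-g_0(Z_1)\|^2}{2\eta_0^2}+\sum_{l=1}^L\beta_lK_l\Big],\qquad K_l=\mathbb E\log\frac{q(Z_l|Z_{l-1})}{p(Z_l|Z_{l+1})}.$$

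Expectations are taken under the data and the encoders. We require $Z_l$ and $g_l(Z_{l+1})$ to be square integrable, and $\log\det\Sigma_l$ to be integrable. Up to constants, $\mathcal L$ is the negative ELBO when all $\beta_l=1$, and it is the loss of Dang et al. when $L=2$.

**Conditional VAE:** All encoders, and all decoders other than $g_L$, may also receive a random vector $C$. A constant $C$ gives the unconditional model.

**Rates and data information:** Put

$$R_l=\tfrac1nI(Z_{l-1};Z_l\,|\,C),\qquad J_l=\tfrac1nI(X;Z_l\,|\,C),\qquad R_{L+1}=0.$$

The rate $R_l$ measures how active layer $l$ is, and $J_l$ measures what it knows about the data. A sequence of models is *optimal* if $\mathcal L-\inf\mathcal L\to0$. Layer $l$ *collapses* along the sequence if $J_l\to0$.

**Regular data:** Let

$$D_n(s)=\inf\big\{\tfrac1n\mathbb E\|X-\hat X\|^2:\ I(X;\hat X|C)\le ns\big\},\qquad \mathsf b(s)=\lceil ns/\log2\rceil .$$

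We call the data *regular* if:

- $\mathbb E\|X\|^4=O(n^2)$;
- $D_n(s)\to D(s)$ for every $s>0$, and $D(\infty)=0$;
- for every $s>0$, there are $\mathsf b(s)$-bit quantizers $M=f(X,C)$ with reconstructions $\hat x(M,C)$ of mean squared error $nD(s)+o(n)$.

The distortion–rate function $D$ is convex and nonincreasing, and we set $D(0)=D(0+)$. By the source coding theorem, $n$ consecutive samples of a stationary ergodic vector process with a finite fourth moment are regular (Berger, 1971). So are $n$ i.i.d. data–condition pairs with a finite fourth moment (Gray, 1972).

## 3 The Optimal Loss of Nonlinear MHVAE

For an unlearnable layer put $\kappa_l=\sigma_l^2/\eta_l^2$. Define

$$\varphi_l(t)=\begin{cases}\frac{\alpha_l}{2}\big(\kappa_le^{2t/\alpha_l}-1-\log\kappa_l\big),&l\text{ unlearnable},\\ t,&l\text{ learnable}.\end{cases}$$

For $r\in[0,\infty)^L$, with $r_{L+1}=0$, define

$$\Phi(r)=\sum_{l=1}^L\beta_l\varphi_l(r_l-r_{l+1}),\qquad F(r)=\frac{D(r_1)}{2\eta_0^2}+\Phi(r).$$

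We say that the weights are *ordered* if $\beta_i\le\beta_j$ for all learnable layers $i<j$.

**Theorem 1 (Loss and rates).** *Let the data be regular.*

*a) If the weights are not ordered, then $\inf\mathcal L\to-\infty$.*

*b) If they are ordered, then the convex function $F$ attains its minimum and $\inf\mathcal L\to\min F$. Along every optimal sequence, the distance from $R=(R_1,\dots,R_L)$ to $\operatorname{argmin}F$ tends to zero.*

The proof is in Appendix C. The data enter only through $D$.

For example, take one learnable layer and i.i.d. jointly Gaussian data–condition pairs. Then $-D'(0+)/2$ is the largest eigenvalue of the conditional covariance, and collapse occurs exactly when this eigenvalue is at most $\beta_1\eta_0^2$. This is the complete-collapse threshold in Theorem 2 of Dang et al., now over all nonlinear networks.

## 4 Posterior Collapse in Nonlinear MHVAE

### 4.1 What each layer knows about the data

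A layer with a positive rate may be describing only the noise injected below it. To quantify this, define the *leak* of an unlearnable layer by

$$\lambda_l(r)=\frac{\alpha_l}{2}\log\Big(1+e^{-2r_{l+1}/\alpha_l}\big(e^{2r_l/\alpha_l}-1\big)\Big).$$

For a learnable layer, set $\lambda_l(r)=\infty$. Put

$$j_l^-(r)=\Big(r_1-\sum_{k<l}\lambda_k(r)\Big)_+,\qquad j_l^+(r)=\min_{k\le l}r_k .$$

**Theorem 2 (Sharp information envelopes).** *Let the data be regular and the weights ordered.*

*a) Along every optimal sequence, and for every $l$,*

$$j_l^-(R)-o(1)\le J_l\le j_l^+(R).$$

*b) For every minimizer $r$ of $F$ there are two optimal sequences with $R\to r$. In the first, $J_l\to j_l^+(r)$ for all $l$. In the second, $J_l\to j_l^-(r)$ for all $l$. In both, the normalized reconstruction error tends to $D(r_1)$ and $K_l/n\to\varphi_l(r_l-r_{l+1})$.*

*c) If $\sum_{k<l}\lambda_k(r)>r_1$, then in the second sequence the unnormalized information $I(X;Z_l|C)$ tends to zero.*

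*Both sequences can use ReLU networks and constant diagonal variances.*

The proof is in Appendices A–C. The key observation is that $Z_{l-1}$ and $Z_{l+1}$ are two descriptions of the same vector $Z_l$. When $\Sigma_l$ is fixed and isotropic, optimality makes both descriptions efficient for squared error. Two efficient descriptions must overlap, by an argument of Ozarow (1980), and this limits what the layer can lose. We then construct a model that loses the largest permitted amount at every layer.

When the minimizer $r$ is unique, each layer is in exactly one of three regimes:

- If $\min_{k\le l}r_k=0$, it collapses in every optimal sequence.
- If $\sum_{k<l}\lambda_k(r)<r_1$, it is *protected*: $\liminf J_l>0$ in every optimal sequence.
- Otherwise it collapses in some optimal sequences and not in others. The limiting rates and loss terms cannot distinguish the two cases.

For $X\sim\mathcal N(0,\theta^2\mathbf I_n)$ and $\alpha_l=1$, scalar linear maps attain $\min F$. They have

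$$J_l=-\tfrac12\log\Big(1-\prod_{k\le l}(1-e^{-2r_k})\Big).$$

With unlearnable variances, this equals $j_l^-$ at $l=2$. For $l\ge3$ it can be positive while $j_l^-=0$. The linear solution therefore gives the worst case at the second layer, but not above it.

### 4.2 Learnable encoder variances

The corollaries in this section and the next assume regular data. They are proved in Appendix C.

**Corollary 1 (All variances learnable).** *The limiting optimal loss is finite if and only if $\beta_1\le\dots\le\beta_L$. It then equals the one-layer value $\min_{s\ge0}\{D(s)/(2\eta_0^2)+\beta_1s\}$. Let $l\ge2$.*

*a) If $\beta_l>\beta_1$, layer $l$ collapses in every optimal sequence.*

*b) If $\beta_l=\beta_1$, some optimal sequences have $J_l-J_1\to0$. In others, $Z_l$ is independent of the data.*

Raising $\beta_1$ mitigates collapse when $\Sigma_1$ is fixed, as Dang et al. showed. When both variances are learnable, raising it above $\beta_2$ makes the problem ill posed.

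**Corollary 2 (Unlearnable $\Sigma_1$, learnable $\Sigma_2$).** *Let $L=2$, and suppose that $D(s)/(2\eta_0^2)+\beta_2s$ has a unique minimizer $s^*\ge0$. The second layer is protected if*

$$s^*>\frac{\alpha_1}{2}\log_+\frac{\beta_2\eta_1^2}{\beta_1\sigma_1^2}.$$

*Otherwise it collapses in every optimal sequence.*

For white Gaussian data and $\alpha_1=1$, this is the threshold in Theorem 3(a) of Dang et al. In general it also depends on the width. If $\beta_2\eta_1^2>\beta_1\sigma_1^2$, a sufficiently wide first layer forces the second to collapse. In the linear model, widening beyond the data dimension has no such effect.

### 4.3 Unlearnable encoder variances

Suppose that all layers are unlearnable, and put $c_l=\beta_l\kappa_l$. Let $\log\bar c$ be the weighted isotonic regression of $\log c$:

$$\log\bar c_l=\max_{i\le l}\min_{j\ge l}\frac{\sum_{k=i}^j\alpha_k\log c_k}{\sum_{k=i}^j\alpha_k}.$$

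**Corollary 3 (Closed-form rates).** *There is a unique $p\ge\bar c_1$ for which $\rho(p)=\sum_k\frac{\alpha_k}2\log_+(p/\bar c_k)$ minimizes $D(s)/(2\eta_0^2)+ps$ over $s\ge0$. The unique minimizer of $F$ is*

$$r_l=\sum_{k\ge l}\frac{\alpha_k}{2}\log\frac{\max(p,\bar c_k)}{c_k}.$$

*Layer $l$ collapses in every optimal sequence if and only if $\bar c_l\ge p$.*

**Remark 1.** Dang et al. conjectured that all layers above a completely collapsed layer are inactive. For $J_l$ this follows from data processing. For the rates it fails: equal widths, $c=(1,3,2)$ and $p\le\sqrt6$ give $r_2=0<r_3$.

**Corollary 4 (Only boundedly many layers are protected).** *Let all layers be unlearnable, with $\alpha_l=\alpha$ and $c_l=c$. Suppose that $\mathbb E\|X\|^2\le\Gamma n$ and $-D'(0+)>2\eta_0^2c$. Put*

$$k_0=\Big\lceil3+\frac{3\Gamma}{2\eta_0^2c\alpha}\Big\rceil,$$

*and let $L\ge2k_0$. Then $r_l=r_1(L+1-l)/L>0$ for every $l$, and the second layer is protected. One optimal sequence has $J_l\to r_l$ for all $l$. Another has $I(X;Z_l|C)\to0$ for all $l>k_0$.*

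The number $k_0$ does not depend on the depth. In the first sequence, the entire rate of every layer is information about the data. In the second, none of the rate above layer $k_0$ is.

### 4.4 Arbitrary data

Without regularity, different inputs may need different rates. The hierarchy then acts as a variable-length quantizer with length penalty

$$\Psi(s)=\min\{\Phi(r):r_1=s,\ r_2,\dots,r_L\ge0\}.$$

**Theorem 3 (Arbitrary bounded data).** *Let the weights be ordered, and let the data be any sequence of distributions with $\|X\|^2\le\Gamma n$ almost surely. Then*

$$\inf\mathcal L=\inf_{f,\hat x}\mathbb E\Big[\frac{\|X-\hat x(M,C)\|^2}{2n\eta_0^2}+\Psi\Big(\frac{\log M}{n}\Big)\Big]+o(1),$$

*where $M=f(X,C)\in\{1,2,\dots\}$. In each of the following cases, there is an optimal sequence in which all layers above $k$ collapse:*

*a) Layer $k$ is learnable.*

*b) All layers are unlearnable, $\alpha_l=\alpha$, $c_l=c$, $k=k_0$ and $L\ge2k_0$.*

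The proof is in Appendix D.

### 4.5 Mitigating posterior collapse

Any finite depth can be protected by a suitable choice of weights. Fix all variances and choose $r\in(0,\infty)^L$ with $D(r_1)>0$. Let $-2\eta_0^2p$ be a subgradient of $D$ at $r_1$, and set

$$\beta_l=p\,\kappa_l^{-1}e^{-2(r_l-r_{l+1})/\alpha_l}.$$

Then $r$ is a stationary point of the strictly convex function $F$, so it is the unique minimizer. Since $\lambda_k\to0$ as $r_{k+1}\to\infty$, rates that increase fast enough protect every layer.

| Goal | Requirement |
|---|---|
| Keep the limiting loss finite | Nondecreasing weights along the learnable layers |
| Allow layer $l$ to be informative | $r_1,\dots,r_l>0$ |
| Force layer $l$ to be informative | Fixed variances below $l$, and $\sum_{k<l}\lambda_k(r)<r_1$ |

*Table 1: Design rules from Theorems 1 and 2.*

## 5 Related Works

**Posterior collapse:** Lucas et al. (2019), Wang & Ziyin (2022) and Ichikawa & Hukushima (2023) analyze linear VAEs with one latent layer. The closest work is Dang et al. (2024), from which we take the objective and the distinction between learnable and unlearnable variances. Dai et al. (2020) study collapsed local minima. Li et al. (2025), Li (2026) and Doutsas & Figliuzzi (2026) derive local stability criteria beyond the linear Gaussian model, for one latent layer. Our results are global and hold at every depth.

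**Information in VAEs:** Alemi et al. (2018) and Yang & Mandt (2022) relate VAEs to rate–distortion theory. Yu (2020) and Braithwaite et al. (2020) view Gaussian encoders as channel or source–channel codes. Zhao et al. (2017) show that the bottom layer of an ideally trained hierarchy suffices to recover the data distribution. Xiao & Bamler (2023) bound the information in each layer of a top-down model from above. We are not aware of earlier matching lower and upper envelopes.

**Tools:** The perturbation in Lemma 2 is due to Ozarow (1980), and Zamir (1999) extended his bound to non-Gaussian sources. Our constructions use superposition coding (Cover, 1972) and a second-moment form of soft covering (Wyner, 1975). What we add is that VAE optimality enforces the equality regime of Ozarow's bound, and that the resulting inequalities are simultaneously sharp along the whole hierarchy.

## 6 Concluding Remarks

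In high dimension, the MHVAE objective confines the data information of each layer between two explicit and attainable envelopes. A learnable variance removes every guarantee for the layers above it. A fixed variance limits the loss of information, but the losses add up with depth.

Our notion of optimality ignores $o(n)$ terms in the unnormalized loss, so it does not single out exact minimizers at finite $n$. The networks we construct may be exponentially large. For non-regular data we prove the loss formula and the two collapse statements, but not the full envelopes. Which of the optimal models is reached by gradient training remains open.

# Appendix

## A Inequalities for Every Model

This section holds for all data and every $n$. All entropies and informations are conditioned on $C$, and they are finite under our integrability assumptions.

For $Y\in\mathbb R^d$, let $N(Y|S)=e^{2h(Y|S)/d}/(2\pi e)$. We use the maximum-entropy bound and the conditional entropy power inequality (Bergmans, 1974):

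$$N(Y|S)\le\tfrac1d\mathbb E\|Y-f(S,C)\|^2,\qquad N(Y+\sqrt t\,G\,|\,S)\ge N(Y|S)+t. \tag{1}$$

Here $G$ is a standard Gaussian vector independent of everything else.

Put $m_l=\mathbb E\|Z_l-g_l(Z_{l+1})\|^2/d_l$ and $s_l=\exp(\mathbb E\log\det\Sigma_l/d_l)$. Define $\delta_l$ by

$$m_l=s_l\exp\big(2(R_l-R_{l+1})/\alpha_l+\delta_l\big).$$

**Lemma 1.** *We have $\delta_l\ge0$ and $K_l/n\ge\varphi_l(R_l-R_{l+1}+\alpha_l\delta_l/2)$.*

*Proof.* Since $N(Z_l|Z_{l-1})=s_l$, the definition of the rates gives

$$N(Z_l)=s_le^{2R_l/\alpha_l},\qquad N(Z_l|Z_{l+1})=s_le^{2(R_l-R_{l+1})/\alpha_l}.$$

The last quantity is at most $m_l$ by (1), so $\delta_l\ge0$. Evaluating the Gaussian densities gives

$$K_l=\frac{d_l}{2}\Big(\frac{m_l}{\eta_l^2}-1-\log\frac{s_l}{\eta_l^2}\Big). \tag{2}$$

For an unlearnable layer this is the claim, with equality. For a learnable layer, apply $y-1\ge\log y$ to $y=m_l/\eta_l^2$. ∎

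**Lemma 2 (Leak inequality).** *Let $l<L$ be unlearnable. Put $A=e^{2(R_l-R_{l+1})/\alpha_l}$ and $B=e^{-2R_{l+1}/\alpha_l}$. Then*

$$J_l-J_{l+1}\le\frac{\alpha_l}2\log\Big(1-B+Ae^{\delta_l}+2\sqrt{A(e^{\delta_l}-1)}\Big).$$

*At $\delta_l=0$ the right side is $\lambda_l(R)$.*

*Proof.* Write $U,Z,V$ for $Z_{l-1},Z_l,Z_{l+1}$. Put $b=N(Z|V)$ and $y=b/N(Z|U,V)$. Then

$$N(Z|U)=\sigma_l^2=b/A,\qquad N(Z)=b/B,\qquad m_l=be^{\delta_l}.$$

The Markov property gives

$$n(J_l-J_{l+1})=I(X;Z|V)\le I(U;Z|V)=\tfrac{d_l}2\log y .$$

For $Y=Z+\sqrt{tb}\,G$ with $t\ge0$, the chain rule gives

$$I(U;V)-I(U;V|Y)=h(Y)+h(Y|U,V)-h(Y|U)-h(Y|V).$$

The term $I(U;V|Y)$ is nonnegative and vanishes at $t=0$. The right side is therefore largest at $t=0$. Exponentiating and applying (1), we get

$$\frac{A}{By}\ge\frac{N(Y)\,N(Y|U,V)}{N(Y|U)\,N(Y|V)}\ge\frac{(1/B+t)(1/y+t)}{(1/A+t)(e^{\delta_l}+t)}.$$

Hence $(1+tB)(1+ty)\le(1+tA)(e^{\delta_l}+t)$. Dropping the term $t^2By$ on the left gives, for every $t>0$,

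$$y\le1-B+Ae^{\delta_l}+tA+(e^{\delta_l}-1)/t .$$

Take the infimum over $t$. ∎

## B Construction of the Two Extremal Models

We use two classical facts.

**Gaussian coding** (Gallager, 1968). Fix $P,\nu,\gamma>0$. Draw at most $(1+P/\nu)^{d/2}e^{-\gamma d}$ codewords independently from $\mathcal N(0,P\mathbf I_d)$, and send one through additive $\mathcal N(0,\nu\mathbf I_d)$ noise. For every message, the error probability of nearest-codeword decoding, averaged over codebooks, is $e^{-\Omega(d)}$.

**Covering** (Rogers, 1963). For fixed $\varrho>1$, a ball of radius $\varrho$ in $\mathbb R^d$ can be covered by $\varrho^de^{o(d)}$ unit balls. By projection, their centers can be taken inside the ball.

**Proposition 1.** *Let $r\in[0,\infty)^L$, $d_l/n\to\alpha_l$ and $\mathbb E\|X\|^4=O(n^2)$. Let $M_1=f(X,C)$ have $\mathsf b(r_1)$ bits, with a reconstruction $\hat x(M_1,C)$ of norm at most $n$. There are two sequences of models, both satisfying*

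$$\mathbb E\|X-g_0(Z_1)\|^2\le\mathbb E\|X-\hat x\|^2+o(n),\qquad K_l/n\le\varphi_l(r_l-r_{l+1})+o(1). \tag{3}$$

*In the first, $J_l\ge j_l^+(r)-r_1+H(M_1|C)/n-o(1)$. In the second, $J_l\le j_l^-(r)+o(1)$, and $nJ_l\to0$ whenever $\sum_{k<l}\lambda_k(r)>r_1$.*

*Proof.* Fix a small $\epsilon>0$. We prove the inequalities with additional normalized errors $O(\epsilon)$, and then let $\epsilon\to0$ slowly with $n$.

**Step 1: one link.** A link has dimension $d$ with $d/n\to\alpha$, noise variance $\sigma^2$, input rate $s$, output rate $s'$, and a parameter $a\in[0,\min(s,s')]$. Put

$$\nu=\sigma^2e^{2(s-a)/\alpha+\epsilon},\qquad\tau=\sigma^2e^{2(s-s')/\alpha+3\epsilon}.$$

Its input $m$ has $\mathsf b(s)$ bits, and $m^\circ$ denotes the first $\mathsf b(a)$ of them. Draw independent codewords

$$\mathbf u(m^\circ)\sim\mathcal N\big(0,\nu(e^{2a/\alpha+\epsilon}-1)\mathbf I\big),\qquad\mathbf v(m)\sim\mathcal N\big(0,(\nu-\sigma^2)\mathbf I\big),$$

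except that $\mathbf u=0$ if $a=0$. The latent is $Z=\mathbf u(m^\circ)+\mathbf v(m)+\sigma G$.

By Gaussian coding, we can decode $m^\circ$ from $Z$, treating $\mathbf v(m)+\sigma G$ as noise of variance $\nu$. We can then subtract $\mathbf u(m^\circ)$ and decode the rest of $m$. The total error probability is $e^{-\Omega(n)}$.

Fix a deterministic covering of the centered ball of radius $\sqrt{d\nu e^\epsilon}$ by balls of radius $\sqrt{d\tau}$. The squared ratio of the radii is $e^{2(s'-a)/\alpha-\epsilon}$, so $\mathsf b(s')-\mathsf b(a)$ bits index the centers for large $n$. If the ratio is at most one, use the single center $0$.

The output $m'$ is a function of $Z$. It consists of the decoded prefix $\hat m^\circ$, followed by the index of the center nearest to $Z-\mathbf u(\hat m^\circ)$. Let $\hat z(m')$ be the sum of $\mathbf u(\hat m^\circ)$ and this center. Except with probability $e^{-\Omega(n)}$,

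$$\|Z-\hat z(m')\|^2\le d\tau .$$

Unused messages are assigned $\hat z=0$. If $s'=0$, then $\hat z=0$ identically.

**Step 2: the model and its loss.** Use a link with $(s,s')=(r_l,r_{l+1})$ at layer $l$, with input $M_l$ and output $M_{l+1}$. The mean of $Z_l$ is then a function of $Z_{l-1}$, or of $(X,C)$ when $l=1$.

For $1\le l<L$, the decoder $g_l$ decodes $M_{l+1}$ from $Z_{l+1}$ and applies $\hat z$. The decoder $g_0$ decodes $M_1$ and applies $\hat x$. At the top, $s'=0$, which agrees with $g_L=0$. At a learnable layer, take $\sigma^2=\eta_l^2e^{-2(s-s')/\alpha}$.

Each $M_l$ is independent of the codebooks of layer $l$, so Step 1 applies to it. With probability $1-o(1)$ over the codebooks, all codewords have squared norm $O(n)$ and the probability of any failure is $e^{-\Omega(n)}$. By Cauchy–Schwarz, failures then contribute $o(1)$ to each mean squared error. Thus $m_l\le\tau+o(1)$, and (2) gives (3) up to $O(\epsilon)$.

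**Step 3: keeping information.** For the first sequence, take $a=\min(r_l,r_{l+1})$ at every layer. The first $\mathsf b(j_l^+)$ bits of $M_1$ are then decodable from $Z_l$ with vanishing error. Their entropy given $C$ is at least $H(M_1|C)-n(r_1-j_l^+)-O(1)$. Fano's inequality gives the lower bound on $J_l$.

**Step 4: forgetting at a learnable layer.** For the second sequence, split each learnable layer into two halves, each of relative width $\alpha_l/2$. Use a link with rates $(r_l,0)$ on the first half and a link with rates $(0,r_{l+1})$ on the second. Choose the variance of each half as in Step 2.

By (2), their costs add up to at most $r_l-r_{l+1}+O(\epsilon)$, so (3) is preserved. The message $M_{l+1}$ depends only on the second half, which receives no input. All higher layers are therefore independent of $(X,C)$.

**Step 5: forgetting at an unlearnable layer.** Take $a=0$, so that $Z=\mathbf v(m)+\sigma G$. Let $\hat y(z)$ be the center nearest to $z$, and define $w>0$ by

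$$1/w=1/\sigma^2+1/\tau-1/\nu .$$

Call a pair $(\mathbf v,z)$ *typical* if

$$e^{-\epsilon}\le\frac{\|z\|^2}{d\nu}\le e^\epsilon,\qquad\|z-\mathbf v\|^2\ge d\sigma^2e^{-\epsilon},\qquad\Big\|z-\frac w{\sigma^2}\mathbf v-\frac w\tau\hat y(z)\Big\|^2\le dwe^\epsilon .$$

A random codeword and its noisy version are typical except with probability $e^{-\Omega(n)}$. For the first two conditions, this is Gaussian concentration.

For the third condition, write $\mathbf v=(1-\sigma^2/\nu)Z+\xi$, where $\xi$ is Gaussian, independent of $Z$, and has variance $\sigma^2(1-\sigma^2/\nu)$ per coordinate. The vector in that condition equals

$$\frac w\tau\big(Z-\hat y(Z)\big)-\frac w{\sigma^2}\xi .$$

Given any $Z$ that satisfies the first condition, this vector is Gaussian with expected squared norm at most $dw^2(1/\tau+1/\sigma^2-1/\nu)=dw$. Concentration applies again.

Let $W(m'|\mathbf v)$ be the probability, given $\mathbf v$, that the pair is typical and the output is $m'$. Put $\overline W=\mathbb E_{\mathbf v}W(\cdot|\mathbf v)$. We bound both by a volume times a maximal density, using that a ball of radius $\sqrt{dt}$ has volume at most $(2\pi et)^{d/2}$.

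Given $\mathbf v$ and $m'$, the third condition confines $Z$ to a ball, and the second bounds its conditional density. At layer $k$, this gives

$$W(m'|\mathbf v)\le(w/\sigma^2)^{d/2}e^{d\epsilon}\le e^{-n(\lambda_k-r_k+r_{k+1}-O(\epsilon))}. \tag{4}$$

Without conditioning on $\mathbf v$, we have $Z\sim\mathcal N(0,\nu\mathbf I)$. The first condition bounds this density and places $Z$ within $\sqrt{d\tau}$ of center $m'$. Hence

$$\overline W(m')\le(\tau/\nu)^{d/2}e^{d\epsilon/2}\le e^{-n(r_{k+1}-O(\epsilon))}. \tag{5}$$

**Step 6: the leaks add up.** By Step 4, it remains to treat $l$ such that all layers below $l$ are unlearnable. For fixed codebooks, data processing gives $nJ_l\le I(M_1;M_l)$.

Let $P_k$ be the law of $M_k$ given $M_1$ and the codebooks. Put $\pi_1=P_1$ and

$$\pi_{k+1}=\sum_m\pi_k(m)\,W_k\big(\cdot\,|\,\mathbf v_k(m)\big).$$

Thus $\pi_k$ is $P_k$ restricted to the event that all earlier pairs are typical. In particular, $\pi_k\le P_k$ and $\mathbb E\|P_k-\pi_k\|_1=e^{-\Omega(n)}$. Expectations in this step include the codebooks.

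The vectors $W_k(\cdot|\mathbf v_k(m))$ are i.i.d. and independent of $\pi_k$. Their squared Euclidean norms are at most $\sup W_k$. Therefore

$$\mathbb E\big\|\pi_{k+1}-\|\pi_k\|_1\overline W_k\big\|_2^2\le\mathbb E\|\pi_k\|_2^2\cdot\sup W_k. \tag{6}$$

Put $y_k=e^{nr_k}\mathbb E\|\pi_k\|_2^2$. Then $y_1=e^{nr_1}$, and (4)–(6) give

$$y_{k+1}\le e^{O(\epsilon)n}\big(1+y_ke^{-n\lambda_k}\big).$$

Since $j_{k+1}^-=(j_k^--\lambda_k)_+$, induction yields $y_l\le e^{n(j_l^-+O(\epsilon))}$.

The event $P_l(M_l)>2\pi_l(M_l)$ has probability at most $2\mathbb E\|P_l-\pi_l\|_1$. The expectation of $P_l(M_l)$ restricted to the complementary event is at most $4\mathbb E\|\pi_l\|_2^2$. By Markov's inequality, $P_l(M_l)\le ny_le^{-nr_l}$ with probability $1-o(1)$.

Since $-\log P_l(M_l)$ is nonnegative, it follows that, with probability $1-o(1)$ over the codebooks,

$$H(M_l|M_1)\ge n\big(r_l-j_l^--O(\epsilon)\big).$$

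As $H(M_l)\le nr_l+O(1)$, this gives $I(M_1;M_l)\le n(j_l^-+O(\epsilon))$.

Now suppose that $\sum_{k<l}\lambda_k>r_1$. Then $j_k^-<\lambda_k$ for some $k<l$. By (4), (6) and Cauchy–Schwarz,

$$\mathbb E\big\|\pi_{k+1}-\|\pi_k\|_1\overline W_k\big\|_1\le e^{n(j_k^--\lambda_k+O(\epsilon))/2}.$$

This is exponentially small for small $\epsilon$. So $P_{k+1}$ is, on average, exponentially close in total variation to one fixed law. Its alphabet has size $e^{O(n)}$. Continuity of entropy gives $I(M_1;M_{k+1})=e^{-\Omega(n)}$ with probability $1-o(1)$ over the codebooks, and the same bound holds for $nJ_l$.

Each of the finitely many required properties holds with probability $1-o(1)$. We fix codebooks that have them all. ∎

**ReLU networks.** Fix $n$. The maps above are bounded and the variances are constant. Approximate each map by uniformly bounded ReLU networks, in $L^2$ of its input law.

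The KL divergence from the original encoder chain to the approximating chain is a weighted sum of the squared $L^2$ errors. The joint laws therefore converge in total variation. The loss terms converge because fourth moments stay bounded.

The relevant conditional laws of $Z_l$ are Gaussian mixtures with a fixed covariance and uniformly bounded centers. Entropy is bounded and uniformly continuous in total variation on this compact class. Hence $R_l$ and $J_l$ converge as well, and Proposition 1 holds with ReLU networks.

## C Proofs for Regular Data

Suppose that the weights are ordered. Choose $0<p_1\le\dots\le p_L$ with $p_l=\beta_l$ at every learnable layer. Summation by parts gives

$$\Phi(r)=p_1r_1+\sum_{l\ge2}(p_l-p_{l-1})r_l+\sum_{l\text{ unlearnable}}\psi_l(r_l-r_{l+1}), \tag{7}$$

where $\psi_l(t)=\beta_l\varphi_l(t)-p_lt$ tends to $+\infty$ as $|t|\to\infty$.

**Lemma 3.** *If the weights are ordered, $F$ attains its minimum. Along any minimizing sequence, the distance to $\operatorname{argmin}F$ tends to zero, and $r_l-r_{l+1}$ stays bounded at every unlearnable layer.*

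*Proof.* On a sublevel set of $F$, identity (7) bounds $r_1$, the differences at unlearnable layers, and every $r_l$ with $p_l>p_{l-1}$.

Cut $\{1,\dots,L+1\}$ into blocks after each learnable layer. Within a block, the rates differ by bounded amounts. The first block contains $r_1$ and the last contains $r_{L+1}=0$. So a block can be unbounded only if it is $\{i+1,\dots,j\}$, for consecutive learnable layers with $\beta_i=\beta_j$.

Shifting all rates in such a block by a constant does not change $F$. Shift each such block down until its least entry is zero, and apply compactness. Shifting back up maps minimizers to minimizers. ∎

**Proof of Theorem 1.** Take any $r$ with $r_1>0$ and a quantizer of distortion $nD(r_1)+o(n)$. Project its reconstructions onto the ball of radius $n$. This adds at most $4\mathbb E\|X\|^4/n^2=O(1)$ to the distortion.

Proposition 1 gives $\limsup_n\inf\mathcal L\le F(r)$, and continuity extends this to $r_1=0$.

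If $\beta_i>\beta_j$ for learnable $i<j$, then raising $r_{i+1},\dots,r_j$ by $t$ changes $F$ by $(\beta_j-\beta_i)t$. This proves (a).

For (b), we first show that $D_n\ge D-o(1)$ uniformly on $[0,\infty)$. Take a finite grid starting at $0$, such that $D$ drops by at most $\epsilon$ on each interval and is at most $\epsilon$ at the last point. On each interval, bound $D_n$ below by its value at the right endpoint. Beyond the grid, use $D_n\ge0$.

Since $I(X;g_0(Z_1)|C)\le nR_1$, Lemma 1 gives, uniformly over all models,

$$\mathcal L\ge\frac{D(R_1)}{2\eta_0^2}+\sum_l\beta_l\varphi_l\Big(R_l-R_{l+1}+\frac{\alpha_l\delta_l}2\Big)-o(1)\ge F(R)-o(1). \tag{8}$$

Together with the upper bound and Lemma 3, this proves (b). ∎

**Proof of Theorem 2.** The upper bound in (a) is data processing.

Along an optimal sequence, the inequalities in (8) are asymptotically tight. At an unlearnable layer, $R_l-R_{l+1}$ is bounded by Lemma 3, so tightness forces $\delta_l\to0$. In Lemma 2, $A$ is then bounded above and away from zero, and $B\le1$. Hence

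$$J_l-J_{l+1}\le\lambda_l(R)+o(1).$$

This inequality is trivial at a learnable layer. Summing it, and using $J_1=R_1$ and $J_l\ge0$, proves (a).

For (b) and (c), apply Proposition 1 to $r$, with the quantizer used in the proof of Theorem 1. If $r_1=0$, replace $r_1$ by $\epsilon$ and let $\epsilon\to0$ slowly. By (3), both sequences are optimal.

By (3) and Lemma 1, each of the $L+1$ terms of $F(R)$ is at most the corresponding term of $F(r)$, up to $o(1)$. Since $F(R)\ge F(r)$, each term converges to its value at $r$. The actual loss terms lie between the two, up to $o(1)$, so they converge as well.

Each $\varphi_l$ is strictly increasing, so $R_l-R_{l+1}\to r_l-r_{l+1}$ for all $l$. Thus $R\to r$. Finally, $H(M_1|C)\ge nR_1$. The information bounds of Proposition 1 and part (a) now prove (b) and (c). ∎

**Proof of Corollary 1.** Here

$$F(r)=\frac{D(r_1)}{2\eta_0^2}+\beta_1r_1+\sum_{k\ge2}(\beta_k-\beta_{k-1})r_k .$$

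If $\beta_l>\beta_1$, every minimizer has $r_k=0$ for some $k\le l$. If $\beta_l=\beta_1$, there is a minimizer with $r_1=\dots=r_l$. Apply Theorems 1 and 2, and use Step 4 of Proposition 1 for the independence. ∎

**Proof of Corollary 2.** With $\Delta=r_1-r_2$,

$$F=\Big[\frac{D(r_1)}{2\eta_0^2}+\beta_2r_1\Big]+\big[\beta_1\varphi_1(\Delta)-\beta_2\Delta\big].$$

The brackets have the unique minimizers $s^*$ and $\Delta^*=\frac{\alpha_1}2\log(\beta_2/(\beta_1\kappa_1))$.

If $s^*>(\Delta^*)_+$, the unique minimizer of $F$ is $(s^*,s^*-\Delta^*)$. Both entries are positive, which implies $\lambda_1<r_1$.

Conversely, a minimizer with both entries positive minimizes each bracket locally, and hence globally. This forces $s^*>(\Delta^*)_+$. If that inequality fails, every minimizer therefore has $j_2^+=0$. ∎

**Proof of Corollary 3.** The map $\rho:[\bar c_1,\infty)\to[0,\infty)$ is an increasing homeomorphism. The condition on $p$ is the first-order condition for $s=\rho(p)$ to minimize

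$$\frac{D(s)}{2\eta_0^2}+\int_0^s\rho^{-1}(t)\,dt .$$

This function is strictly convex and coercive, so $p$ exists and is unique.

We use the standard characterization of isotonic regression (Barlow et al., 1972). The sequence $\bar c$ is nondecreasing. The sums $r_l^0=\sum_{k\ge l}\frac{\alpha_k}2\log(\bar c_k/c_k)$ are nonnegative, and they vanish when $l=1$ or $\bar c_l>\bar c_{l-1}$. The proposed rates are

$$r_l=r_l^0+\sum_{k\ge l}\frac{\alpha_k}2\log_+(p/\bar c_k)\ge0 .$$

Use (7) with $p_l=\max(p,\bar c_l)$. The vector $r$ minimizes each part of $F$ separately:

- $r_1=\rho(p)$ minimizes $D(s)/(2\eta_0^2)+p_1s$.
- If $p_l>p_{l-1}$, then $\bar c_l>\max(p,\bar c_{l-1})$, so $r_l=0$.
- $\psi_l'(r_l-r_{l+1})=c_le^{2(r_l-r_{l+1})/\alpha_l}-p_l=0$.

Strict convexity gives uniqueness.

If $\bar c_l<p$, then $r_k>0$ for all $k\le l$. Otherwise, $r_k=0$ at the first index $k$ with $\bar c_k=\bar c_l$. Theorem 2 completes the proof. ∎

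**Proof of Corollary 4.** We have $\bar c_l=c$, and the hypothesis on $D'(0+)$ gives $p>c$. Corollary 3 then gives the stated positive rates. In particular, $j_2^->0$ and $j_l^+=r_l$.

Convexity gives $\Phi(r)\ge\Phi(0)+cr_1$. Since $F(r)\le F(0)$ and $D(0)\le\Gamma$, we obtain $r_1\le\Gamma/(2\eta_0^2c)$.

Put $y=r_1/\alpha$, so that $k_0\ge3(1+y)$. For $k\le k_0$ we have $r_k\ge r_1/2$ and $r_{k+1}\le r_k$. Hence

$$\lambda_k\ge\frac\alpha2\log(2-e^{-y})\ge\frac{\log2}{2}\cdot\frac{r_1}{1+y}>\frac{r_1}{k_0}. \tag{9}$$

The middle step uses $\log(1+t)\ge t\log2$ on $[0,1]$ and $1-e^{-y}\ge y/(1+y)$. Thus $\sum_{k\le k_0}\lambda_k>r_1$, and Theorem 2 applies. ∎

## D Proof for Arbitrary Data

**Proof of Theorem 3.** Define $\Psi$ on all of $\mathbb R$ by the formula in Section 4.4. The minimum is attained, by the argument of Lemma 3. The function $\Psi$ is finite, convex and nondecreasing, and it tends to infinity by (7).

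Choose $\bar s>0$ with $\Psi(\bar s)\ge\Psi(0)+\Gamma/(2\eta_0^2)$, and take $\epsilon$ such that $\bar s/\epsilon$ is an integer. Write $Q_n$ for the infimum over quantizers.

**From a quantizer to a model.** Project the reconstructions onto the ball of radius $\sqrt{\Gamma n}$, which does not increase the cost. If $\log M\le n\bar s$, assign the input to class $t=\lceil\log M/(n\epsilon)\rceil$, with rate $t\epsilon$. Put all other inputs in one further class, with rate zero and reconstruction zero. By the choice of $\bar s$, these changes raise the cost by at most $O(\epsilon)$.

For a class of rate $s$, choose $r(s)$ attaining $\Psi(s)$. Apply the second construction of Proposition 1 to the data conditioned on that class, using $d_l-1$ coordinates of layer $l$.

In the remaining coordinate, send the class number multiplied by $n^{1/4}$, with variance $\sigma_l^2$, or $\eta_l^2$ if the layer is learnable. Every map that receives a latent reads the class by rounding. Misreading has probability $e^{-\Omega(\sqrt n)}$, and the extra coordinates cost $O(\sqrt n)$ in the unnormalized loss. Therefore

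$$\inf\mathcal L\le Q_n+O(\epsilon)+o(1).$$

The class has bounded entropy. Misreading changes the informations between the $O(n)$-bit messages by $o(1)$. Steps 4 and 6 of Proposition 1 therefore give

$$J_l\le\sup_{0\le s\le\bar s}j_l^-(r(s))+o(1). \tag{10}$$

**From a model to a quantizer.** Let $\bar q(\cdot|C)$ be the density of $Z_1$ given $C$, and put

$$\iota=\log\frac{q(Z_1|X,C)}{\bar q(Z_1|C)}.$$

Let $T$ be $\lceil\iota/(n\epsilon)\rceil$ clipped to $\{0,\dots,\bar t\}$, where $\bar t=\bar s/\epsilon+1$. Put $S=\epsilon(T-1)_+$. Then $\iota_+\ge nS$ always, and $\iota\le n(S+\epsilon)$ when $T<\bar t$. We claim that

$$\frac1n\sum_l\beta_lK_l\ge\mathbb E\Psi(S)-o(1). \tag{11}$$

Since $T$ is a function of $(X,C,Z_1)$, conditioning on $T=t$ leaves the encoders of layers $l\ge2$ unchanged. Define $m_l^t$ and $s_l^t$ under this conditional law, and define $K_l^t$ from them by (2). Then $K_l=\mathbb EK_l^T$.

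The proof of Lemma 1 applies under the conditional law, with $R_1$ replaced by

$$\rho_t=\frac1n\Big[h(Z_1|C,T=t)-\frac{d_1}2\log(2\pi es_1^t)\Big].$$

It gives $\frac1n\sum_l\beta_lK_l^t\ge\Psi(\rho_t)$.

Write $Z_1=\mu_1+\Sigma_1^{1/2}G$. Substituting $-\log\bar q=\iota-\log q$ gives

$$n\rho_t=\mathbb E[\iota\,|\,T=t]+\tfrac12\mathbb E\big[\|G\|^2-d_1\,\big|\,T=t\big]-\zeta_t .$$

Here $\zeta_t\ge0$ is the conditional KL divergence of the law of $Z_1$ given $(C,T=t)$ from $\bar q(\cdot|C)$. We have

$$\mathbb E\zeta_T=I(Z_1;T|C)\le\log(\bar t+1),\qquad\mathbb E\big|\|G\|^2-d_1\big|\le\sqrt{2d_1},\qquad\mathbb E(-\iota)_+\le1 .$$

Hence $\mathbb E(S-\rho_T)_+=O(n^{-1/2})$, uniformly over models. The function $\Psi$ is nondecreasing and is Lipschitz on $(-\infty,\bar s]$, so (11) follows.

We now use the Poisson functional representation (Li & El Gamal, 2018, proof of Theorem 1). From shared randomness independent of $(X,C)$, it produces candidates $Y_1,Y_2,\dots$ that depend only on that randomness and $C$. It also produces an index $M$, a function of that randomness and $(X,C)$, such that

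$$Y_M\sim q(\cdot|X,C),\qquad\mathbb E[M\,|\,X,C,Y_M]\le1+e^\iota .$$

Here $\iota$ is evaluated at $Z_1=Y_M$.

If $T<\bar t$ and $M+1\le e^{n(S+2\epsilon)}$, send the index $M+1$ and reconstruct $g_0(Y_M)$. Otherwise send the index $1$ and reconstruct zero, at cost at most $\Psi(\bar s)$.

When $T=\bar t$ we have $S=\bar s$, so (11) pays for the second option. By Markov's inequality, its other uses have probability at most $3e^{-n\epsilon}$. The expected cost is therefore at most $\mathcal L+O(\epsilon)+o(1)$. Fixing the shared randomness at a value no worse than the average gives

$$Q_n\le\inf\mathcal L+O(\epsilon)+o(1).$$

Letting $\epsilon\to0$ proves the loss formula.

**Collapse.** Start from asymptotically optimal quantizers and let $\epsilon\to0$ slowly. The models constructed above then form an optimal sequence that satisfies (10).

In case (a), $j_l^-=0$ for all $l>k$. In case (b), Jensen's inequality gives $r_l(s)=s(L+1-l)/L$, and we may take $\bar s=\Gamma/(2\eta_0^2c)$. Estimate (9) then gives $j_l^-(r(s))=0$ for all $s\le\bar s$ and $l>k_0$. In both cases, (10) shows that these layers collapse. ∎
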